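# ScalarKick: Accelerated Log-Concave Sampling from Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a strongly log-concave density in $\mathbb R^d$ with condition number $\kappa$ is accessible only through function values, the known high-accuracy samplers with linear dimension dependence use $\tilde O(d\kappa)$ queries. Known accelerated samplers lower the power of $\kappa$ but raise the power of $d$. We show that this trade-off can be avoided. We propose *ScalarKick*, which reaches total variation error $\varepsilon$ from a cold start with $d\kappa^{2/3}\,\mathrm{polylog}(d\kappa/\varepsilon)$ function values. It converts random directional derivatives into small momentum jumps whose law removes the bias of the randomization. When the potential is an average over $N$ agents, it uses $\tilde O(d\sqrt\kappa+d\kappa^{2/3}N^{-1/3})$ local values and uploaded scalars per agent. For $N\ge\sqrt\kappa$, this is the rate $\tilde O(d\sqrt\kappa)$ of accelerated optimization. Whether a single agent can attain that rate at high accuracy remains open.

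## I. Introduction

Sampling from a log-concave distribution is a basic task in Bayesian learning and private data analysis [1]. In the setting studied here, a server must draw a sample from

$$\mu(x)\propto e^{-f(x)},\qquad f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $f_n$ is held by agent $n$. A *query* returns one value $f_n(x)$. The case $N=1$ is the standard zeroth-order sampling problem. For $N>1$, the query count of our method also bounds the number of scalars that the agents upload.

Ill-conditioning is a main source of cost. In optimization, momentum reduces the number of function values from $\tilde O(d\kappa)$ to $\tilde O(d\sqrt\kappa)$, with no loss in $d$ [2]. Table I shows that the known accelerated samplers lose a power of $d$. To our knowledge, it has been open whether a high-accuracy sampler can be both linear in $d$ and sublinear in $\kappa$.

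**Table I.** Function values for $N=1$, up to logarithms in $d,\kappa,1/\varepsilon$. A gradient is charged $d+1$ values.

| Method | Values |
|---|---|
| Random-walk Metropolis, Gibbs, proximal samplers [3]–[6] | $d\kappa$ |
| Exact simulation of diffusions [7] | $d^{4/3}\kappa^{2/3}$ |
| Proximal bouncy particle sampler, warm start [8] | $d^{5/4}\kappa^{1/2}$ |
| **ScalarKick, cold start** | $d\kappa^{2/3}$ |

Earlier approaches form three groups. *Random-walk methods* [3]–[6] are linear in $d$, but they move diffusively and pay a full factor $\kappa$. Overrelaxation was designed to suppress this behavior [9], and polynomial acceleration of Gibbs sampling is known for Gaussian targets [10]. *Gradient methods* [7], [8] accelerate, but need polynomially many gradients in $d$. A recent algorithm uses $d^{\delta}$ gradients for any fixed $\delta>0$, with its guarantee stated for $\kappa\le2$ and constant accuracy [11]. *Piecewise deterministic methods* remain exact when given unbiased derivative estimates [12], [13]. Their velocity jumps are large, however, and the zigzag bound of [14] is $\tilde O(d^{3/2}\kappa^2)$ partial derivatives from a warm start.

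In this paper, we answer the question above with ScalarKick. It improves the $d\kappa$ bound by a factor $\kappa^{1/3}$, and it is the best bound in Table I whenever $d\ge\kappa^{2/3}$. The method computes a full gradient only at occasional anchor points. Between anchors, it corrects the gradient through scalar measurements and small random jumps.

Several ingredients come from earlier work. Gaussian anchors are from the proximal sampler [15], and harmonic motion with corrective jumps is used in [13], [8]. Exact velocity-jump processes with small jumps were constructed in [16]. We use the rank-one derivative estimator of [2] in the seeded Rademacher form of [17], with the debiasing device of [18]. The entropy argument follows the optimal-transport approach of Lu [19] and its versions for randomized Hamiltonian dynamics [20], [21]. Our contributions are a jump rule with a controlled drift under scalar measurements, and a change of variables that yields accelerated entropy contraction for the anchored process.

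*Notations, terminologies and assumptions:* We write $z_\pm=\max(\pm z,0)$, $\gamma=\mathcal N(0,I_d)$ and $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I_d)$. Relative entropy and quadratic Wasserstein distance are $\mathrm{KL}$ and $W_2$. The Bregman divergence is $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. Values and arithmetic are exact. We scale $x$ so that the smoothness constant is one.

**Assumption 1** (Smoothness and strong convexity). Each $f_n$ is $C^2$ with $\|\nabla^2f_n\|\le1$, and $\nabla^2f\succeq\kappa^{-1}I$ for a known $\kappa\ge1$.

**Assumption 2** (Cold start). We are given $x_0$ with $f(x_0)-\min f\le d$.

Accelerated optimization finds such a point with $\tilde O(d\sqrt\kappa)$ values per agent, with logarithmic dependence on the initial gap [2].

## II. Query-Efficient Log-Concave Sampling

ScalarKick (Algorithm 1) runs in epochs, each made of short blocks. Its parameters are

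$$\Lambda=8+2\log\kappa,\qquad T=\sqrt{32\kappa\Lambda},\qquad h=\min\Big\{\frac18,\Big(\frac{N}{384\Lambda\sqrt\kappa}\Big)^{1/3}\Big\},\qquad \nu=\frac h{2d}. \tag{2}$$

Within a block, the position is $x=y+hv$ for a fixed anchor $y$, and $q$ is the momentum of $v$. At the anchor, agent $n$ computes the vector $G_n$ with entries

$$(G_n)_i=h\,\frac{f_n(y+\nu e_i)-f_n(y)}{\nu}.$$

Let $G=\frac1N\sum_nG_n$. The force still to be accounted for is $r=h\nabla f(x)-G$.

To measure $r$, the server draws an agent $n$ and a vector $\theta\in\{-1,1\}^d$ uniformly. The vector can be generated from shared randomness. The agent draws $k\ge1$ with probability $2^{-k}$ and returns

$$s=h\big[\delta_0+2^k(\delta_k-\delta_{k-1})\big]-\langle\theta,G_n\rangle,\qquad \delta_j=\frac{f_n(x+\nu2^{-j}\theta)-f_n(x)}{\nu2^{-j}}. \tag{3}$$

This takes at most four queries.

**Lemma II.1** (Moments of the scalar measurement). *For fixed $y$ and $v$,*

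$$\mathbb E[s\theta]=r,\qquad \mathbb E[s^2\theta\theta^\top]\preceq4h^4(1+\|v\|)^2I.$$

Subtracting a multiple of $s\theta$ from $q$ would change the stationary law. We use the following jump instead.

**Definition 1** (Kick). For $a\ne0$, let $e=a/\|a\|$ and $z=\langle e,q\rangle$. Draw independent unit exponential variables $U,U'$. A *kick along $a$* replaces $q$ by $q+(z'-z)e$, where

$$z'=\max\Big\{z-\|a\|U,\ -\sqrt{z_-^2+2U'}\Big\}.$$

A kick along $0$ does nothing.

Set $\lambda=N(1+\|v\|)^2$. In the *ideal dynamics*, kicks along $a=s\theta/\lambda$ occur with intensity

$$\lambda\,\big(1+\langle a,q\rangle_+\big)\,\mathrm{Law}(da). \tag{4}$$

**Lemma II.2** (Exactness and drift of the kicks). *Fix $y$ and $v$.*

*(i) If $q\sim\gamma$, the inflow minus the outflow of probability caused by (4) is $-\langle r,q\rangle\gamma(dq)$.*

*(ii) The drift of $q$ caused by (4) is $-r+\beta(q)$, where $\int\beta\,d\gamma=0$ and $\beta$ is $(12h^4/N)$-Lipschitz.*

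By part (i), the kicks act on a Gaussian momentum exactly as the force $-r$ does. By part (ii), the additional drift away from equilibrium is weak.

---

**Algorithm 1: ScalarKick**

**Input:** $x_0$, the parameters (2), and the epoch count $n_e$ and clipping level $\ell$ from (A.7).

1. Draw $x\sim\mathcal N(x_0,I/2)$. Repeat lines 2–4 $n_e$ times and return $x$.
2. Draw $p\sim\gamma$, and draw $\tau_*\in[0,T]$ with density $2(T-\tau)/T^2$.
3. For blocks $j=0,1,\dots$:
   - Draw $u\sim\gamma$. Set $v=(u-p)/\sqrt2$, $q=(u+p)/\sqrt2$ and $y=x-hv$. Collect $G$.
   - For $t$ from $-\pi/4$ to $\pi/4$, follow the rotation $\dot v=q$, $\dot q=-v-G$.
   - During this motion, request measurements (3) at rate $\Gamma=\lambda+\ell(1+\|v\|)\|q\|$. After each one, kick along $s\theta/\lambda$ with probability $\min\{1,(\lambda+(s\langle\theta,q\rangle)_+)/\Gamma\}$.
   - Go to line 4 as soon as the clock $\tau=\sqrt2hj+h(1+\tan t)/\sqrt2$ reaches $\tau_*$.
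   - At the end of the block, set $x=y+hv$ and $p=(v+q)/\sqrt2$.
4. Draw $g\sim\gamma$. At the current $t$, with $x=y+hv$, set
$$b=h\Big(\frac1{\sqrt2\cos t}-1\Big),\qquad \sigma^2=b^2+h^2,\qquad Y=x+bv+hg. \tag{5}$$
Redraw $x$ from $\mu^{Y,\sigma}(x)\propto\exp\big(-f(x)-\|x-Y\|^2/(2\sigma^2)\big)$, using Lemma A.4.

---

An *ideal epoch* uses the intensity (4) without clipping and samples exactly in line 4.

**Theorem II.1** (Entropy contraction). *Under Assumption 1, an ideal epoch preserves $\mu$. If it maps a law $\rho$ to $\rho^+$, then*

$$\mathrm{KL}(\rho^+\|\mu)\le\Big(1-\frac1{50\Lambda}\Big)\mathrm{KL}(\rho\|\mu).$$

**Theorem II.2** (Query complexity of Algorithm 1). *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. Algorithm 1, stopped at a deterministic budget of*

$$O\Big(d\big(N\sqrt\kappa+(N\kappa)^{2/3}\big)\log^5(d\kappa/\varepsilon)\Big) \tag{6}$$

*queries, returns a sample whose law is within total variation distance $\varepsilon$ of $\mu$. For $N=1$, the budget is $\tilde O(d\kappa^{2/3})$.*

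The proofs are in the appendix. They rest on the variable $Y$ in (5). Although $x$ oscillates about a sequence of anchors, $Y$ obeys a Newton equation in the clock $\tau$ with no restoring force from the anchors. Its momentum can therefore persist over a time of order $\sqrt\kappa$.

### A. Variance Reduction Across Agents

The two terms of (6) come from the two constraints on $h$ in (2). In the clock $\tau$, the drift error of Lemma II.2 has size $h^3/N$. It must stay below $\kappa^{-1/2}$, up to a logarithm. An epoch has about $\sqrt\kappa/h$ blocks, each costing $\tilde O(Nd)$ queries.

Each measurement involves only one agent. The agents can thus supply $N$ times as many measurements at the same individual cost, which permits longer blocks. Dividing (6) by $N$ gives the following.

**Corollary II.1** (Square-root dependence on $\kappa$). *If $N\ge\sqrt\kappa$, the average number of queries and uploaded scalars per agent is $\tilde O(d\sqrt\kappa)$. The functions $f_n$ need not be convex or similar to one another.*

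## III. Conclusions

We showed that high-accuracy sampling from function values can be accelerated while remaining linear in the dimension. The guarantee holds from a cold start and assumes no derivatives beyond the second. The exponent of $\kappa$ is $2/3$ for one agent and reaches $1/2$ per agent when $N\ge\sqrt\kappa$. We do not prove a matching lower bound, and we leave open whether $\tilde O(d\sqrt\kappa)$ is attainable for $N=1$. The results are theoretical, and their constants and logarithmic factors have not been optimized.

## References

[1] S. Chewi, *Log-Concave Sampling*, book draft.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[3] C. Andrieu, A. Lee, S. Power and A. Q. Wang, "Explicit convergence bounds for Metropolis Markov chains," *Ann. Appl. Probab.*, 2024.

[4] F. Ascolani, H. Lavenant and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," preprint, 2024.

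[5] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342.

[6] Y. Kook and S. S. Vempala, "A unified complexity bound for logconcave sampling," arXiv:2606.12694.

[7] F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang, "Exact simulation of diffusions and improved algorithms for log-concave sampling," arXiv:2608.05022.

[8] F. Chen, S. Chewi, J. Lu and M. S. Zhang, "Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler," preprint, 2026.

[9] R. M. Neal, "Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation," in *Learning in Graphical Models*, 1998.

[10] C. Fox and A. Parker, "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials," *Bernoulli*, 2017.

[11] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, 2026.

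[12] J. Bierkens, P. Fearnhead and G. Roberts, "The zig-zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, 2019.

[13] J. Bierkens, S. Grazzi, K. Kamatani and G. Roberts, "The boomerang sampler," *ICML*, 2020.

[14] J. Lu and L. Wang, "Complexity of zigzag sampling algorithm for strongly log-concave distributions," *Stat. Comput.*, 2022.

[15] Y. T. Lee, R. Shen and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," *COLT*, 2021.

[16] P. Monmarché, M. Rousset and P.-A. Zitt, "Exact targeting of Gibbs distributions using velocity-jump processes," *Stoch. PDE: Anal. Comp.*, 2023.

[17] M. Rostami and S. S. Kia, "FedScalar: Federated learning with scalar communication for bandwidth-constrained networks," arXiv:2410.02260.

[18] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

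[19] J. Lu, "A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics," preprint, 2026.

[20] P. Monmarché and L. Wang, "On the entropic convergence for piecewise deterministic samplers: speedup and obstruction," preprint, 2026.

[21] S. Mitra, V. Srinivasan, X. Wang and A. Wibisono, "Accelerated mixing time of randomized Hamiltonian Monte Carlo," preprint, 2026.

[22] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[23] D. Cordero-Erausquin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, 2019.

[24] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

## Appendix

We first prove four auxiliary lemmas and then the results of Section II. The proofs of Lemmas II.1 and II.2 do not use the auxiliary lemmas. We rely on three known facts.

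**(F1)** If $\varpi$ is $c$-strongly log-concave, then [22]

$$cW_2^2(\rho,\varpi)\le2\,\mathrm{KL}(\rho\|\varpi)\le c^{-1}\mathbb E_\rho\|\nabla\log(\rho/\varpi)\|^2.$$

Also, $\mu_\sigma$ is $(\kappa+\sigma^2)^{-1}$-strongly log-concave.

**(F2)** The Brenier map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism with symmetric positive definite Jacobian [23]. If the source potential has Hessian at most $c_1I$ and the target potential has Hessian at least $c_2I\succ0$, the map is $\sqrt{c_1/c_2}$-Lipschitz [24].

**(F3)** If the target potential on $\mathbb R^d$ has Hessian between $I$ and $2I$, one random-coordinate Gibbs update contracts relative entropy to the target by a factor $1-1/(2d)$ [4].

**Setup.** Run the ideal blocks for all $\tau\ge0$ from $x\sim\rho$, where $H_0=\mathrm{KL}(\rho\|\mu)<\infty$. Draw the independent variable $g$ in advance. The state is $\xi=(x,\zeta)$, with $\zeta=(v,q,g)$.

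At every time, define $Y$ and $\sigma$ by (5), and put $p=v\sin t+q\cos t$. Both $Y$ and $p$ are continuous across block boundaries. We have

$$Y=x+C\zeta,\qquad C=[\,bI\ \ 0\ \ hI\,],\qquad CC^\top=\sigma^2I,\qquad \sigma^2\le1.1h^2\le\frac1{48}.$$

Bars denote the process started from $\mu$. Let $\Pi=\mu\otimes\gamma^{\otimes3}$, and define

$$H(\tau)=\mathrm{KL}(\mathrm{Law}(Y)\|\mu_\sigma),\qquad w(\tau)=\tfrac12W_2^2(\mathrm{Law}(Y),\mu_\sigma).$$

**Lemma A.1** (Invariance and equation of motion). *At every time, $\bar\xi\sim\Pi$ and $\mathrm{KL}(\mathrm{Law}(\xi)\|\Pi)\le H_0$. Moreover,*

$$dY=p\,d\tau,\qquad dp=A\,d\tau+d\mathcal M,\qquad A=\omega\big(-\n∇f(x)+\beta/h\big), \tag{A.1}$$

*where $\omega=\sqrt2\cos^3t\in[1/2,\sqrt2]$. The variables $\xi$ and $A$ are bounded in $L^2$ uniformly in time. The process $\mathcal M$ is a martingale with $\mathbb E\|\mathcal M_{\tau+\eta}-\mathcal M_\tau\|^2=O(\eta)$ uniformly in $\tau$.*

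*Proof.* By (A.6) below, $\|a\|\le d(1+\|v\|)/\lambda$. The total kick rate $\varrho$ is therefore at most $\lambda+d(1+\|v\|)\|q\|$.

Under $\Pi$, the conditional density of $(v,q)$ given $y$ is

$$\varpi(v,q)\propto\exp\big(-f(y+hv)-\|v\|^2/2-\|q\|^2/2\big).$$

Its derivative along the volume-preserving rotation is $-\langle r,q\rangle\varpi$. By Lemma II.2(i), this equals $\mathcal K\varpi-\varrho\varpi$, where $\mathcal K\varpi$ is the inflow due to kicks. Let $P_t$ denote transport along the rotation with killing at rate $\varrho$. Integration along orbits gives

$$\varpi=P_t\varpi+\int_0^tP_{t'}\mathcal K\varpi\,dt'.$$

Iterating this identity shows that $\varpi$ dominates the time-$t$ law of the process started from $\varpi$, restricted to paths with finitely many kicks. Hence the expected number of kicks is at most $t\int\varrho\,d\varpi<\infty$. There is no explosion, and the domination is an equality because both measures have mass one. Non-explosion extends to absolutely continuous initial laws.

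A block boundary consists of orthogonal transformations of Gaussian variables and the redrawing of $u$. It also preserves $\Pi$. Data processing gives the entropy bound, and (F1) then bounds the second moments of $\xi$.

Since $Y=y+hv/(\sqrt2\cos t)+hg$, we have

$$\frac{dY}{dt}=\frac{hp}{\sqrt2\cos^2t}=p\,\frac{d\tau}{dt}.$$

By Lemma II.2(ii), the drift of $q$ in time $t$ is $-v-h\nabla f(x)+\beta$. The drift of $p$ is thus $\cos t\,(-h\nabla f(x)+\beta)$. Changing clocks gives (A.1), that is, $A=\omega(-\nabla f(x)+\beta/h)$.

Lemma II.2(ii) also gives $\|\beta\|\le\|q\|+\sqrt d$, so $A$ has linear growth. A kick has length at most $\|a\|U$. The quadratic variation of $q$ therefore grows at rate at most $2d^2(1+d\|q\|)$, which has bounded expectation. ∎

Fix $\tau$, and let $S$ be the Brenier map from $\mu_\sigma$ to $\mathrm{Law}(Y)$. Both laws are Gaussian convolutions, so (F2) applies. Call a coupling of $\xi$ and $\bar\xi$ *admissible* if $Y=S(\bar Y)$. Put $\Delta=S(\bar Y)-\bar Y$ and

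$$J=\mathbb E\,\mathrm{tr}\big[(\nabla S-I)^2(\nabla S+I)^{-1}\big](\bar Y),\qquad D=\mathbb E\,B_f(\bar x+\Delta,\bar x).$$

**Lemma A.2** (Static estimates). *We have $H\le\Lambda J+D$. There is an admissible coupling such that $V=\mathbb E\|\zeta-\bar\zeta\|^2$ satisfies*

$$V\le4(H_0-H)+4\sigma^2D, \tag{A.2}$$

$$\mathbb E\langle\Delta,A-\bar A\rangle\le-\frac D2+V+\frac{H_0}{8\Lambda}. \tag{A.3}$$

*Proof. Entropy.* Let $F=-\log\mu_\sigma$. Integration by parts gives

$$\mathbb E\langle\nabla F(\bar Y),\Delta\rangle=\mathbb E\,\mathrm{tr}(\nabla S-I).$$

This is justified by cutoffs, because $\mathrm{tr}\nabla S\ge0$ and $\nabla F,\Delta\in L^2$. The change of variables formula then gives

$$H=\mathbb E\,B_F(Y,\bar Y)+\mathbb E\big[\mathrm{tr}(\nabla S-I)-\log\det\nabla S\big].$$

For the first term, note that $\nabla F(\bar Y)=\mathbb E[\nabla f(\bar x)\mid\bar Y]$ and

$$F(\bar Y+\Delta)-F(\bar Y)=-\log\mathbb E\big[e^{f(\bar x)-f(\bar x+\Delta)}\mid\bar Y\big].$$

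By Jensen's inequality, the first term is at most $D$.

For the second term, the potential of $\mathrm{Law}(Y)$ has Hessian at most $h^{-2}I$, since $Y$ contains the independent summand $hg$. Applying (F2) to $S^{-1}$ shows that each eigenvalue $z$ of $\nabla S$ is at least $h/\sqrt{2\kappa}$. We have

$$z-1-\log z\le\big(1+2(\log z)_-\big)\frac{(z-1)^2}{z+1}.$$

For $z\ge1$, this follows from $\log z\ge2(z-1)/(z+1)$. For $z<1$, it follows from $\sum_{k\ge2}(1-z)^k/k\le(1-z)^2(\frac12-\log z)$. By (2), $1+\log(2\kappa/h^2)\le\Lambda$. Hence the second term is at most $\Lambda J$.

*Coupling.* The conditional law

$$\Pi(d\zeta\mid Y)\propto e^{-f(Y-C\zeta)-\|\zeta\|^2/2}\,d\zeta$$

is $1$-strongly log-concave. Given $Y$, couple $\zeta$ optimally to $\zeta'\sim\Pi(\cdot\mid Y)$, and couple $\zeta'$ optimally to $\bar\zeta\sim\Pi(\cdot\mid\bar Y)$.

The chain rule for entropy and (F1) give $\mathbb E\|\zeta-\zeta'\|^2\le2(H_0-H)$. Using both inequalities of (F1),

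$$\mathbb E\|\zeta'-\bar\zeta\|^2\le\sigma^2\,\mathbb E\|\nabla f(\bar x+\Delta)-\nabla f(\bar x)\|^2\le2\sigma^2D.$$

The last step holds because $f$ is convex and $1$-smooth. These two bounds prove (A.2).

*Force.* Let $x'=\bar x+\Delta$, so that $x'-x=C(\zeta-\bar\zeta)$. The identity

$$\langle\Delta,\nabla f(x)-\nabla f(\bar x)\rangle=B_f(x',\bar x)+B_f(\bar x,x)-B_f(x',x)$$

shows that the left side has expectation at least $D-\sigma^2V/2$. The gradient terms thus contribute at most $-D/2+V$ to (A.3).

Since $\bar q\sim\gamma$ is independent of $(\bar x,\bar v,\bar g)$, Lemma II.2(ii) gives $\mathbb E\langle\Delta,\bar\beta\rangle=0$. The same lemma, the chain rule and (F1) give

$$\mathbb E\big\|\mathbb E[\beta\mid x,v,g]\big\|^2\le(12h^4/N)^2\cdot2H_0.$$

Now $\Delta=Y-S^{-1}(Y)$ is a function of $(x,v,g)$, and $\mathbb E\|\Delta\|^2\le4\kappa H_0$ by (F1). By Cauchy–Schwarz and (2),

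$$\frac\omega h\,\mathbb E\langle\Delta,\beta\rangle\le\frac{48h^3\sqrt\kappa}{N}H_0\le\frac{H_0}{8\Lambda}.\qquad∎$$

**Lemma A.3** (Second variation). *The function $w$ is Lipschitz, and its upper right derivative at $0$ is nonpositive. For almost every $\tau$, the quotient*

$$q_\eta(\tau)=\frac2{\eta^2}\big(w(\tau+\eta)-w(\tau)-\eta w'(\tau)\big)$$

*is bounded above by a constant independent of $\tau$ and $\eta\in(0,1]$, and every admissible coupling satisfies*

$$\limsup_{\eta\downarrow0}q_\eta(\tau)\le2\,\mathbb E\|p-\bar p\|^2-\frac J2+\mathbb E\langle\Delta,A-\bar A\rangle. \tag{A.4}$$

*Proof.* Lipschitz continuity follows from Lemma A.1. Put $c_1=\mathbb E\langle\Delta,p-\bar p\rangle$, and extend an admissible coupling to the two paths. Since $p$ and $\bar p$ are continuous in $L^2$,

$$w(\tau+\eta)\le w(\tau)+\eta c_1+o(|\eta|)$$

for both signs of $\eta$. Thus $w'=c_1$ wherever $w$ is differentiable. At $\tau=0$, each momentum is centered and independent of its position, so $c_1=0$.

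For $\eta>0$, write $Y_{\tau+\eta}=Y+\eta p+R_\eta$. By (A.1), uniformly in $\tau$, we have $\mathbb E\|R_\eta\|^2=O(\eta^3)$ and $\mathbb E[R_\eta\mid\xi]=O(\eta^2)$ in $L^2$. Running the two processes independently from the coupled states gives the uniform bound on $q_\eta$.

Almost every $\tau$ is a Lebesgue point of the $L^2$-valued maps $A$ and $\bar A$. At such a time,

$$\mathbb E[R_\eta\mid\xi]=\tfrac12\eta^2A+o(\eta^2)\quad\text{in }L^2, \tag{A.5}$$

and likewise for the barred process.

To obtain the term $-J/2$, we improve the coupling. Let $M(Y)$ be a smooth, compactly supported, symmetric matrix field. In the coordinates $(Y,v,q,g)$, consider the vector field

$$\mathcal X:\qquad \dot Y=Mq,\qquad \dot q=\mathrm{div}M-M\nabla f(x),\qquad \dot v=\dot g=0.$$

It is $C^1$, has linear growth, and satisfies $\mathrm{div}(\Pi\mathcal X)=0$. Its flow $\Psi_\eta$ therefore preserves $\Pi$ and acts strongly continuously on $L^2(\Pi)$.

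Run the processes forward independently from $\xi$ and $\Psi_\eta\bar\xi$. This is a valid coupling at time $\tau+\eta$. With $c=\cos t$, the difference of the two positions is, in $L^2$,

$$\Delta+\eta(p-\bar p-M\bar q)-\tfrac12\eta^2\mathcal X(M\bar q+2c\bar q)+R_\eta-\bar R_\eta+o(\eta^2).$$

Since $\bar q\sim\gamma$ is independent of $\bar Y$, we have $\mathbb E\langle\Delta,M\bar q\rangle=0$. Also $\mathcal X\Delta=(\nabla S-I)M\bar q$, so integration by parts gives

$$-\mathbb E\langle\Delta,\mathcal X(M\bar q+2c\bar q)\rangle=\mathbb E\,\mathrm{tr}\big[(\nabla S-I)(M^2+2cM)\big].$$

Expand the squared norm of the difference. Use (A.5) and $\mathbb E\|p-\bar p-M\bar q\|^2\le2\,\mathbb E\|p-\bar p\|^2+2\,\mathbb E\,\mathrm{tr}M^2$. The result is

$$\limsup_{\eta\downarrow0}q_\eta\le2\,\mathbb E\|p-\bar p\|^2+\mathbb E\langle\Delta,A-\bar A\rangle+\mathbb E\,\mathrm{tr}\big[(\nabla S+I)M^2+2c(\nabla S-I)M\big].$$

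Choose $M=-c\chi(\nabla S-I)(\nabla S+I)^{-1}$, with smooth cutoffs $0\le\chi\uparrow1$. By monotone convergence, the last term tends to $-c^2J\le-J/2$. ∎

**Lemma A.4** (Line 4). *Let $\sigma^2\le1/48$, $0<\varepsilon'\le1/2$ and $W\ge d+\|\nabla f(Y)\|^2$. Given $W$, one can sample $\mu^{Y,\sigma}$ to total variation error $\varepsilon'$ with $O(d\log^2(W/\varepsilon'))$ values of $f$.*

*Proof.* In the variable $u=(x-Y)/\sigma$, the potential is $\Phi(u)=\|u\|^2/2+f(Y+\sigma u)$. Its Hessian lies between $I$ and $(1+\sigma^2)I$. By (F1), $\gamma$ has relative entropy at most $W$ with respect to the target. By (F3) and Pinsker's inequality, $m=\lceil2d\log(W/\varepsilon'^2)\rceil$ Gibbs updates from $\gamma$ give error at most $\varepsilon'/\sqrt2$.

Each update samples a density proportional to $e^{-\psi}$ on $\mathbb R$, with $1\le\psi''\le1+\sigma^2$. The difference $c(z)=(\psi(z+1)-\psi(z-1))/2$ is within $\sigma^2/4$ of $\psi'(z)$. Starting from the current coordinate, replace $z$ by $z-c(z)$ while $|c(z)|>1/2$. Each replacement multiplies $|c|$ by at most $2\sigma^2$, and at the end $|\psi'(z)|\le1$. Then

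$$\psi(z')\ge\psi(z)-1+(z'-z)^2/4\quad\text{for all }z',$$

and $\psi(z')\le\psi(z)+2$ for $|z'-z|\le1$. Rejection sampling from $\mathcal N(z,2)$ is therefore exact and accepts with probability bounded below by a constant.

Under the target, $\mathbb E\|\nabla\Phi\|^2\le2d$. By (F1), $\mathbb E\|\nabla\Phi\|^2\le20W$ along the chain. Markov's inequality shows that each update uses $O(\log(mW/\varepsilon'))$ values, except with probability $\varepsilon'/(4m)$. We stop if this allowance is exceeded. ∎

***Proof of Lemma II.1.*** Smoothness gives $|\delta_j-\langle\theta,\nabla f_n(x)\rangle|\le d\nu2^{-j-1}$. By telescoping, the bracket in (3) has conditional mean $\langle\theta,\nabla f_n(x)\rangle$. It differs from that mean by at most $2d\nu=h$.

Put $r_n=h\nabla f_n(x)-G_n$. Since $\|G_n-h\nabla f_n(y)\|\le h^2$,

$$s=\langle\theta,r_n\rangle+\iota,\qquad \mathbb E[\iota\mid n,\theta]=0,\qquad |\iota|\le h^2,\qquad \|r_n\|\le h^2(1+\|v\|). \tag{A.6}$$

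Both claims now follow from $\mathbb E[\theta\theta^\top]=I$ and

$$\mathbb E_\theta\big[\langle\theta,r_n\rangle^2\theta\theta^\top\big]=\|r_n\|^2I+2r_nr_n^\top-2\,\mathrm{diag}(r_{n,i}^2)\preceq3\|r_n\|^2I.\qquad∎$$

***Proof of Lemma II.2.*** Fix $a\ne0$ and put $\alpha=\|a\|$. Let $\phi$ be the standard normal density. For $u<z$, Definition 1 gives

$$\mathbb P(z'<u\mid z)=\exp\Big(-\int_u^z(\alpha^{-1}+u'_-)\,du'\Big)=:E(u,z).$$

Since $\partial_z[-\alpha\phi(z)E(u,z)]=\phi(z)(1+\alpha z_+)E(u,z)$, the downward flux through $u$ is

$$\int_u^\infty\phi(z)(1+\alpha z_+)E(u,z)\,dz=\alpha\phi(u).$$

Let $q\sim\gamma$, let $q'$ be its value after the kick, and let $\varphi$ be a test function with bounded gradient. The flux identity and Gaussian integration by parts give

$$\mathbb E\big[(1+\langle a,q\rangle_+)(\varphi(q')-\varphi(q))\big]=-\mathbb E\langle a,\nabla\varphi(q)\rangle=-\mathbb E\big[\langle a,q\rangle\varphi(q)\big].$$

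The right side is linear in $a$, and $\lambda\mathbb E[a]=r$. This proves (i). Taking $\varphi$ linear gives $\int\beta\,d\gamma=0$.

The drift is $-\lambda\,\mathbb E[m_\alpha(\langle e,q\rangle)e]$, where $m_\alpha(z)=(1+\alpha z_+)L(z)$ and

$$L(z)=\mathbb E[z-z'\mid z]=\int_0^\infty\exp\Big(-\frac u\alpha-\frac{(z-u)_-^2-z_-^2}{2}\Big)du\le\alpha.$$

The $z$-derivative of the exponent is $(z-u)_--z_-\in[0,u]$, so $0\le L'\le\alpha^2$. For $z>0$, we also have

$$L'(z)\le e^{-z/\alpha}\int_z^\infty(u-z)e^{-(u-z)^2/2}\,du=e^{-z/\alpha},$$

and hence $\alpha zL'(z)\le\alpha^2$. Thus $0\le m_\alpha'\le3\alpha^2$ almost everywhere. The Jacobian of $-\beta$ lies between $0$ and $3\lambda\,\mathbb E[aa^\top]$. By Lemma II.1, the latter is at most $(12h^4/N)I$. ∎

***Proof of Theorem II.1.*** Use the coupling of Lemma A.2 in (A.4). Since $\|p-\bar p\|\le\|\zeta-\bar\zeta\|$ and $12\sigma^2\le1/4$,

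$$\begin{aligned}\limsup_{\eta\downarrow0}q_\eta&\le3V-\frac{J+D}2+\frac{H_0}{8\Lambda}\\&\le12(H_0-H)-\frac J2-\frac D4+\frac{H_0}{8\Lambda}\\&\le\Big(12+\frac1{8\Lambda}\Big)H_0-\Big(12+\frac1{2\Lambda}\Big)H(\tau).\end{aligned}$$

The last step uses $H\le\Lambda J+D$ and $\Lambda\ge2$.

The quotients $q_\eta$ converge to $w''$ as distributions and are uniformly bounded above. By Fatou's lemma, $w''$ obeys the same bound as a distribution.

Let $\hat H=\mathbb E[H(\tau_*)]$, and note that $w(0)\le2\kappa H_0$ by (F1). Integrate the bound twice, using the nonpositive right derivative at $0$:

$$0\le w(T)\le2\kappa H_0+\frac{T^2}2\Big[\Big(12+\frac1{8\Lambda}\Big)H_0-\Big(12+\frac1{2\Lambda}\Big)\hat H\Big].$$

Since $4\kappa/T^2=1/(8\Lambda)$, this gives

$$\hat H\le\frac{12+1/(4\Lambda)}{12+1/(2\Lambda)}\,H_0\le\Big(1-\frac1{50\Lambda}\Big)H_0.$$

For each $\tau_*$, the kernel $Y\mapsto\mu^{Y,\sigma}$ maps $\mu_\sigma$ to $\mu$. The epoch therefore preserves $\mu$. Data processing and convexity give $\mathrm{KL}(\rho^+\|\mu)\le\hat H$. ∎

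***Proof of Theorem II.2.*** *Initialization.* Assumptions 1 and 2 give

$$f(x)-\|x-x_0\|^2\le f(x_0)+\tfrac12\|\nabla f(x_0)\|^2\le\min f+2d$$

and $\int e^{-f}\le e^{-\min f}(2\pi\kappa)^{d/2}$. The initial law thus has density at most $e^{H_*}$ with respect to $\mu$, where $H_*=2d+\frac d2\log(2\kappa)$. Set

$$\begin{gathered}n_e=\Big\lceil50\Lambda\log\frac{8H_*}{\varepsilon^2}\Big\rceil,\qquad n_b=n_e\Big\lceil\frac Th\Big\rceil,\\ Q=1+4\Big(H_*+d+\log\frac8\varepsilon\Big),\qquad \ell=2\log\frac{64n_bdQ}{\varepsilon}.\end{gathered} \tag{A.7}$$

By Theorem II.1 and Pinsker's inequality, $n_e$ ideal epochs give error at most $\varepsilon/4$. They contain at most $n_b$ blocks, of total $t$-duration at most $2n_b$.

*Size of the state.* Condition on the stopping times, and let $\mathcal E$ be the average of $1+\|v\|^2+\|q\|^2$ over the $t$-time of the ideal run. For a stationary start, Jensen's inequality gives $\mathbb E\,e^{(\mathcal E-1)/4}\le2^d$. For our start, the bound is $e^{H_*}2^d$. Hence $\mathbb E[\mathcal E]\le Q$ and $\mathbb P(\mathcal E>Q)\le\varepsilon/8$.

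*Clipping.* Realize the ideal dynamics as line 3 together with additional kicks that supply the clipped intensity. By Hoeffding's inequality, except with probability $4e^{-\ell/2}$,

$$|\langle\theta,r_n\rangle|\le\sqrt\ell\,\|r_n\|\qquad\text{and}\qquad|\langle\theta,q\rangle|\le\sqrt\ell\,\|q\|.$$

On this event, (A.6) gives $|s\langle\theta,q\rangle|\le\Gamma-\lambda$, so nothing is clipped. In all cases, $|s\langle\theta,q\rangle|\le d(1+\|v\|)\|q\|$. The additional kicks therefore have rate at most $4de^{-\ell/2}(1+\|v\|^2+\|q\|^2)$. The probability that any occurs is at most $8n_bdQe^{-\ell/2}=\varepsilon/8$.

*Measurements.* We have $\Gamma\le2(N+\ell)(1+\|v\|^2+\|q\|^2)$. If $Z$ counts the requests along the ideal run, then $\exp(Z-2\int\Gamma\,dt)$ is a supermartingale. Thus, except with probability $\varepsilon/4$,

$$Z\le8n_b(N+\ell)Q+\log(8/\varepsilon).$$

*Line 4.* Let $x^*$ minimize $f$. Strong convexity gives $\mathbb E_\mu\|x-x^*\|^2\le\kappa d$. By (F1), in each ideal epoch,

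$$\mathbb E\|\nabla f(Y)\|^2\le\mathbb E\|Y-x^*\|^2\le12\kappa H_*.$$

By Markov's inequality, $W=d+96n_e\kappa H_*/\varepsilon$ is valid in all epochs, except with probability $\varepsilon/8$. Apply Lemma A.4 with this $W$ and $\varepsilon'=\varepsilon/(8n_e)$. Its errors total at most $\varepsilon/8$.

*Total.* The errors above sum to at most $7\varepsilon/8$. Outside the exceptional events, the algorithm agrees with the ideal run and makes at most

$$n_bN(d+1)+4Z+O\big(n_eNd\log^2(W/\varepsilon')\big)$$

queries. Put $\mathsf L=\log(d\kappa/\varepsilon)$. Then $Q=O(d\mathsf L)$, $\ell=O(\mathsf L)$ and

$$n_b=O\big((\sqrt\kappa+\kappa^{2/3}N^{-1/3})\mathsf L^3\big).$$

The total is $O(n_bNd\,\mathsf L^2)$, which is (6). ∎
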